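# The Value of Synthetic Data for Estimating the True Error Is a Width of the Data Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generator supplies unlimited inputs, but labels remain scarce. How accurately can the true error of a trained model be estimated from $n$ labels and a generator, if its loss changes little between similar inputs? Sharp answers are known on cubes and other regular spaces. We treat every distribution on a finite space of any size, and every notion of similarity.

The minimax error is governed by one quantity, the *smoothing width* $w_n$. For a generator within KL divergence $\rho^2\le 1/n$ of the real inputs, the error has order $w_n/\sqrt n+V\rho$, up to an additive $1/n$, where $V$ is the largest standard deviation of an admissible loss. Under a doubling condition on the widths, this is tight up to constants for mean-square sensitivity, up to $\sqrt{\log n}$ for zero–one losses, and up to $\log n$ for Lipschitz losses. Without that condition, the same holds for all but a small fraction of dyadic sample sizes. When the evaluator chooses which inputs to label, a weighted Kolmogorov width characterizes the error for mean-square sensitivity, with no doubling condition and no additive term.

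## 1 Introduction

The test error computed from $n$ labels has accuracy of order $n^{-1/2}$. When labels are expensive, one would like a generative model to improve on this.

Hoang Thanh, Nguyen, Tran and Than [1] propose to do so through local structure. They divide the data space into cells around the test points, weigh the cells with a generator, and pay for the sensitivity of the loss inside each cell. They leave high-dimensional data for future work, and do not ask what the best possible method could achieve. Their study leads to three questions.

- **(Q1)** *For a given distribution and a given measure of sensitivity, what is the smallest achievable error?*
- **(Q2)** *How should the generator be used to achieve it?*
- **(Q3)** *How accurate must the generator be?*

The difficulty is that the usual arguments rely on regular geometry. Upper bounds use cells of small diameter, and lower bounds use many disjoint bump functions. A high-dimensional distribution may admit neither.

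This paper makes three contributions.

- *Theory:* We prove lower bounds for all estimators and all distributions in terms of one width. For mean-square sensitivity we lose only a constant, by replacing bump functions with a Gaussian field of unknown variance.
- *Method:* We give an estimator whose error is controlled by the same width. We also determine the optimal error when the labeled inputs can be chosen.
- *Examples:* We obtain a spectral formula on symmetric spaces. We also exhibit spaces where Voronoi weights have constant error although error $O(1/n)$ is achievable.

## 2 Related Work

**Synthetic data for model evaluation.** Generators are used for evaluation in [1, 2]. Semi-supervised and prediction-powered inference [3, 4] correct a predicted mean by the average residual on labeled data, as our estimator does. The efficiency bounds in that literature [3, 5] are expressed through the variance of the label given the input, which is zero in our setting. The finite-sample analysis in [6] concerns particular estimators with a fixed predictor.

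**Randomized integration.** With an exact generator, our problem is Monte Carlo integration. Bakhvalov [7] found the rate $n^{-1/2-1/D}$ for Lipschitz functions on a $D$-dimensional cube. Leluc et al. [8] attain it from i.i.d. points on regular $D$-dimensional metric spaces.

The closest general result is due to Dereich, Müller-Gronbach and Ritter [9]. For Lipschitz functions they bound the error from above by quantization numbers, and from below by successive differences of these numbers. Their upper bound can be too large by an arbitrary factor (Section 5.2). Upper bounds from widths and changes of density are known [10, 11, 12]. Our main contribution is the converse on arbitrary spaces.

**Techniques.** Several ingredients come from earlier work.

- The comparison of two priors is classical [13].
- Hiding a Gaussian variance is familiar from trace estimation [14].
- Squares of functions replace bumps in deterministic quadrature bounds [15].
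- Localizing a vector embedding is in the spirit of higher-order Cheeger inequalities [16].
- Lemma 7 combines recursive sparse cuts [17] with the Gromov–Milman concentration argument [18].
- Algorithm 1 is a projected stochastic iteration of Kaczmarz type [19].

## 3 Model Evaluation with a Generator and Few Labels

### 3.1 Preliminaries

**Notations:** The input space $\mathcal X$ is finite, and no constant depends on its size. The generator has a known distribution $P$ with full support. We write
$$Pf=\sum_xP(x)f(x),\qquad \langle f,g\rangle=P(fg),\qquad \|f\|^2=\langle f,f\rangle.$$
For Euclidean vectors we write $u\cdot v$ and $|u|$. The letters $c,C$ denote positive universal constants that may change between occurrences.

**Problem setting:** Each input has a true label $y(x)$, so a trained model $h$ has a loss function $f(x)=\ell(h,(x,y(x)))\in[0,1]$. We observe $f$ at $n$ i.i.d. points from the real input distribution $P_0$ and want the true error $P_0f$.

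Only the inputs of the generator are trusted. If its labels were trusted too, one would simply average the synthetic losses. Estimators may still use synthetic labels in any way.

Let $\mu(x,y)\ge0$ be arbitrary similarity weights, let $\operatorname{dist}$ be an arbitrary metric, and let $\epsilon>0$. We consider three classes of functions $f:\mathcal X\to[0,1]$:
$$
\begin{aligned}
\mathcal F_2&:\quad \textstyle\sum_{x,y}\mu(x,y)\,(f(x)-f(y))^2\le\epsilon^2,\\
\mathcal F_1&:\quad \textstyle\sum_{x,y}\mu(x,y)\,|f(x)-f(y)|\le\epsilon,\\
\mathcal F_\infty&:\quad |f(x)-f(y)|\le \operatorname{dist}(x,y)\ \text{ for all }x,y .
\end{aligned}
$$
The sensitivity term in [1] is an empirical version of the second sum, with $\mu$ pairing points of the same cell.

For a class $\mathcal F$, let $V^2=\max_{f\in\mathcal F}\operatorname{Var}_P f$. The minimax error is
$$
R_n(\mathcal F,\rho)=\inf_{\hat F}\ \sup_{f\in\mathcal F,\ \mathrm{KL}(P_0\|P)\le\rho^2}\big(\mathbb E(\hat F-P_0f)^2\big)^{1/2}.
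$$

**The smoothing width:** A *smoother of resolution* $k>0$ is a family of functions $B=(B_x)_{x\in\mathcal X}$ with $\|B_x\|^2\le k$. It acts by $(Br)(x)=\langle B_x,r\rangle$. For a compact class $\mathcal F$, define
$$
w_k^2=\min_{B}\ \max_{r\in\mathcal F-\mathcal F}\ \langle r,\,r-Br\rangle. \tag{1}
$$
The width $w_k$ lies in $[0,1]$ and is nonincreasing in $k$.

Averaging over the cells of a partition is a smoother of resolution $k$ if every cell has mass at least $1/k$. The objective in (1) is then the within-cell variance. General smoothers may overlap and take negative values.

The width has the dual form
$$
w_k^2=\max_K\ \sum_xP(x)\big(K(x,x)-\sqrt k\,\|K(x,\cdot)\|\big), \tag{2}
$$
where $K(x,y)=\mathbb E\,r(x)r(y)$ ranges over random elements $r$ of $\mathcal F-\mathcal F$. Roughly, $w_k^2$ is the largest variance of a random admissible loss whose value at a point is correlated with only a $1/k$ fraction of the population.

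### 3.2 Theoretical bounds for the minimax error

#### 3.2.1 Lower bound

Put $\Lambda_2=1$, $\Lambda_1=\sqrt{\ln n}$ and $\Lambda_\infty=\ln n$.

**Theorem 1.** *There is a universal constant $C_0$ such that, for $p\in\{1,2,\infty\}$, $n\ge2$ and $0\le\rho\le n^{-1/2}$,*
$$
R_n(\mathcal F_p,\rho)+\frac1n\ \ge\ c\left(\frac{w_{C_0n}}{\Lambda_p\sqrt n}+V\rho\right).
$$
*For $p=1$ and $\rho=0$, the same bound holds even if the loss is known to take only the values $0$ and $1$.*

#### 3.2.2 Upper bound

**Theorem 2.** *Let $\mathcal F\subseteq[0,1]^{\mathcal X}$ be compact and convex, and let $n\ge 2$ and $0\le\rho\le n^{-1/2}$. For every integer $\beta\ge1$,*
$$
R_n(\mathcal F,\rho)\le C_\beta\left(\frac{\bar w_n}{\sqrt n}+V\rho+\frac1n\right),
\qquad \bar w_n=\sup_{1\le k\le n}(k/n)^\beta w_k .
$$
*The bound also holds with a universal constant and $w_{n/(64\ln n)}$ in place of $\bar w_n$.*

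**Corollary 3.** *For $\mathcal F_2$ and $\rho\le n^{-1/2}$, we have*
$$
R_n(\mathcal F_2,\rho)+\frac1n\ \asymp\ \frac{w_{C_0n}}{\sqrt n}+V\rho+\frac1n \tag{3}
$$
*in each of the following cases.*

1. *The widths satisfy $w_k\le Aw_{2k}$ for $1\le k\le C_0n$. The constants depend only on $A$, and $w_{C_0n}$ may be replaced by $w_n$.*
2. *With no assumption on the widths, $n$ is any of the sizes $2,4,\dots,2^J$ outside a set of at most $J/(2\beta)+C$ exceptions. The constants depend only on $\beta$.*

*For $\mathcal F_1$ and $\mathcal F_\infty$, the same holds up to the factor $\Lambda_p$.*

These results are proved in Appendix A. They have three consequences.

- **The gain is determined.** The plain test error has worst-case accuracy $V/\sqrt n$. An exact generator replaces $V$ by the width.
- **Optimizing synthetic data cannot go further.** Theorem 1 covers every way of selecting or weighting synthetic samples, including ways that depend on the observed labels.
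- **The required quality is explicit.** The full gain is retained when $\rho^2\lesssim (w_n/V)^2/n$. At $\rho^2=1/n$ the plain test error is already optimal, up to constants and the $1/n$ term.

#### 3.2.3 Choosing the inputs to label

Suppose that $P_0=P$ and that the evaluator may request labels at any $n$ inputs, chosen randomly and adaptively. Let $R_n^{\rm act}(\mathcal F)$ be the resulting minimax root mean squared error.

For a density $q>0$ with $Pq=1$, put $\|r\|_{(q)}^2=P(r^2/q)$. The Kolmogorov width after the best change of density is
$$
d_k=\inf_q\ \inf_{\dim U\le k}\ \max_{f\in\mathcal F}\ \min_{u\in U}\|f-u\|_{(q)} .
$$

**Theorem 4.** *For $p\in\{2,\infty\}$ and all $n\ge2$,*
$$
c\,\frac{d_{2C_0n}}{\Lambda_p\sqrt n}\ \le\ R_n^{\rm act}(\mathcal F_p)\ \le\ C\,\frac{d_{\lfloor cn\rfloor}}{\sqrt n}.
$$
*The upper bound is achieved by a nonadaptive rule that is linear in the losses.*

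Thus, on every space, adaptive labeling gains only constant factors in accuracy and sample size for $\mathcal F_2$. For Lipschitz losses it gains at most a further factor $\ln n$ in accuracy.

## 4 A Method Attaining the Upper Bound

The method fits the loss on half of the test set. It integrates the fit with the generator and corrects the result on the other half. Let $\Pi_{\mathcal F}$ be the projection onto $\mathcal F$ in $L_2(P)$.

> **Algorithm 1: Evaluation by smoothing**
>
> **Input:** test points $x_1,\dots,x_n$, their losses, and resolutions $k_1,\dots,k_m$, where $m=\lfloor n/2\rfloor$.
>
> 1. Choose any $f_0\in\mathcal F$.
> 2. For $t=1,\dots,m$, let $B^t$ attain (1) at resolution $k_t$, and set
> $$f_t=\Pi_{\mathcal F}\Big(f_{t-1}+\frac{f(x_t)-f_{t-1}(x_t)}{4k_t}\,B^t_{x_t}\Big).$$
>
> **Output:** $\displaystyle \hat F=Pf_m+\frac1{n-m}\sum_{t>m}\big(f(x_t)-f_m(x_t)\big)$.

The two bounds in Theorem 2 use $k_t=\max\{1,t/(32\beta)\}$ and $k_t=n/(64\ln n)$, respectively. Neither choice requires knowing $\rho$.

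**Computational complexity.** The smoothers depend only on the generator and the class. For $\mathcal F_2$, one may enlarge the maximum in (2) to all positive semidefinite $K$ with
$$
K(x,x)\le1,\qquad \sum_{x,y}\mu(x,y)\big(K(x,x)+K(y,y)-2K(x,y)\big)\le4\epsilon^2 . \tag{4}
$$
Our lower bound uses only (4), so Theorems 1 and 2 also hold for this larger width. It is the value of a semidefinite program of size polynomial in $|\mathcal X|$, whose dual gives the smoother. On exponentially large spaces, further structure is needed to compute it.

## 5 Examples

Throughout this section $\rho=0$.

### 5.1 Symmetric spaces

Suppose that $P$ is uniform and that a group acts transitively on $\mathcal X$ preserving $\mu$. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues in $L_2(P)$ of the quadratic form defining $\mathcal F_2$. For $k\le|\mathcal X|$, put
$$\omega_k=\min\{1,\epsilon/\sqrt{\lambda_{\lceil k\rceil}}\}.$$

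By transitivity, the kernel $\Pi$ of a spectral projection satisfies $\Pi(x,x)=\|\Pi(x,\cdot)\|^2=\operatorname{rank}\Pi$. Taking $B$ to be the projection onto eigenvalues below $\lambda_{\lceil k\rceil}$ gives $w_k\le2\omega_k$.

Conversely, let $\Pi$ project onto eigenvalues at most $\lambda_{\lceil k\rceil}$, and let $K=\omega_k^2\,\Pi/\operatorname{rank}\Pi$. This kernel satisfies (4), and it satisfies (5) below with $\sigma=\omega_k$. Hence Appendix A.3 gives
$$R_n(\mathcal F_2,0)+1/n\ge c\,\omega_{C_0n}/\sqrt n\qquad (C_0n\le|\mathcal X|).$$

As an example, take $\{0,1\}^D$ with weight $2^{-D}$ on each ordered pair differing in one bit. Then $\lambda_k=4\nu(k)$, where $\nu(k)$ is the least $j$ with $\sum_{i\le j}\binom Di\ge k$.

We have $\nu(2k)\le5\nu(k)$ for $2\le k\le 2^{D-1}$. Indeed, the binomial sum at least doubles from $j$ to $j+1$ when $j\le(D-2)/3$, and $D\le5j$ otherwise. Therefore, for $\epsilon\le1$ and $2\le n\le 2^D/C_0$,
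$$
R_n(\mathcal F_2,0)+\frac1n\ \asymp\ \frac{\epsilon}{\sqrt{n\,\nu(n)}}+\frac1n .
$$
Here $V\asymp\epsilon$. So, above the $1/n$ floor, even an exact generator gains only a bounded factor when $n$ is polynomial in $D$.

### 5.2 Voronoi weights can fail

The proof of Theorem 1 in [1] bounds the objective of their method by a cell-weighted test error. Before the weight clipping used there, its population version is $\sum_iP(\text{cell of }x_i)f(x_i)$.

Take $D\ge n$. Give mass $1/2$ to a point $o$ and spread the rest uniformly on $\{0,1\}^D$. On the cube, let $\operatorname{dist}(x,y)=\min\{1,4\,\mathrm{Ham}(x,y)/D\}$, where $\mathrm{Ham}$ is the Hamming distance. Place $o$ at distance $1/2$ from every cube point.

By Hoeffding's inequality, at most a fraction $e^{-9D/32}$ of the cube lies within distance $1/2$ of a given cube point. Once $o$ is sampled, its cell therefore has mass $1-o(1)$. For the Lipschitz loss $\frac12\mathbf 1_{\{o\}}$, the weighted estimate tends to $1/2$, while the true error is $1/4$.

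However, the Efron–Stein inequality bounds the variance of any Lipschitz loss on the cube by $4/D$. The two-cell partition then gives $w_2^2\le 8/D$ and $d_2^2\le2/D$. Thus $R_n=O(1/n)$ and $R^{\rm act}_n=O((nD)^{-1/2})$ for large $n$. The quantization error with $n$ centers stays of constant order, so quantization gives only $O(n^{-1/2})$.

### 5.3 The zero–one bound needs a growing factor

On the cube of Section 5.1, take $D=n^2$ and $\epsilon=1$. Using $r(x)=x_i-\frac12$ with a random coordinate $i$ in (2) gives $w_k(\mathcal F_1)^2\ge(1-\sqrt{k/D})/4$.

By Friedgut's theorem [20], every Boolean function of total influence at most $1$ agrees, outside a set of mass $\eta$, with a function of $J(\eta)$ coordinates. Empirical risk minimization over these polynomially many functions has expected disagreement at most $\eta+o(1)$. The output step of Algorithm 1 then gives error $o(n^{-1/2})$. So $\Lambda_1$ cannot be replaced by a constant in the last assertion of Theorem 1.

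## 6 Conclusion

The benefit of a generator for evaluating a locally stable loss is determined by a width of the input distribution. The characterization needs no assumption on dimension, density or cell shape.

Some limitations remain. We assume deterministic labels, a finite input space and a known sensitivity class. Logarithmic gaps remain for $\mathcal F_1$ and $\mathcal F_\infty$. For i.i.d. test sets with abruptly falling widths, our bounds can differ by a logarithmic factor in sample size. We report no experiments.

## Appendix A: Proofs for Main Results

In the lower bounds, $k=C_0n$, where $C_0$ is a sufficiently large universal power of two.

### A.1 Two tools

**Lemma 5.** *Consider two priors on instances, each giving probability at least $0.99$ to the allowed instances. Suppose that:*

- *the prior means of the true error differ by at least $\Delta$;*
- *both prior variances of the true error are at most $\Delta^2/1600$;*
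- *the KL divergence between the two laws of the data is at most $1/2$.*

*Then the minimax error is at least $\Delta/9$.*

*Proof.* By Pinsker's inequality, the total variation distance is at most $1/2$. So under one of the priors, the estimate falls on the wrong side of the midpoint of the two means with probability at least $1/4$. Except with probability $0.02$, the instance is allowed and its true error is within $\Delta/4$ of its prior mean. The worst-case mean squared error is therefore at least $0.23\,\Delta^2/16$. ∎

**Lemma 6.** *Let $b_i:\mathcal X\to[0,1]$ vanish outside disjoint nonempty sets $A_i$, and suppose that all subset sums of the $b_i$ lie in $\mathcal F$. Put $m_i=Pb_i$, $M=\sum m_i$ and $\Gamma^2=\sum m_i^2/P(A_i)$.*

*(a) If every $P(A_i)\le34/k$, then $R_n(\mathcal F,0)+1/n\ge c\,\Gamma/\sqrt n$.*

*(b) If every $m_i\le256M/k$, then $R^{\rm act}_n(\mathcal F)\ge cM/\sqrt n$.*

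*Proof.* Include each $b_i$ independently, with probability $1/2$ under the first prior and $1/2+t_i$ under the second. Revealing the $i$-th choice contributes at most $4t_i^2$ to the KL divergence.

For (a), we may assume $\Gamma\ge n^{-1/2}$. Take $t_i=m_i/(4P(A_i)\Gamma\sqrt n)\le1/4$. The divergence is at most $4n\sum P(A_i)t_i^2=1/4$. The means differ by $\Gamma/(4\sqrt n)$, and the variances are at most $\frac14\sum m_i^2\le9\Gamma^2/k$.

For (b), take $t_i=1/(4\sqrt n)$. Each query reveals at most one new choice, so the chain rule bounds the divergence by $1/4$. The means differ by $M/(4\sqrt n)$, and the variances are at most $64M^2/k$.

In both cases Lemma 5 applies. ∎

### A.2 The dual kernel

For $K(x,y)=\mathbb E\,r(x)r(y)$, we have
$$\mathbb E\langle r,r-Br\rangle=\sum_xP(x)\big(K(x,x)-\langle B_x,K(x,\cdot)\rangle\big).$$
This expression is affine in each of $B$ and $K$, and both range over compact convex sets. The minimax theorem, followed by minimization over each $B_x$, proves (2).

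For any positive semidefinite $K$ with diagonal at most $1$, write $K(x,y)=\phi_x\cdot\phi_y$ and $s(x)=|\phi_x|$. For $j\ge0$, put
$$a_j=2^{-j},\qquad L_j=\{x:a_j/4<s(x)<2a_j\}.$$
Each point lies in at most three sets $L_j$. These sets are disjoint when $j$ runs through one residue class modulo $3$.

Now let $K$ attain (2), and put $\sigma^2=Ps^2$. Then $\sigma\ge w_k$, and since $w_k^2\ge0$,
$$
\sqrt k\sum_xP(x)\|K(x,\cdot)\|\le\sigma^2. \tag{5}
$$
We may assume $\sigma\ge n^{-1/2}$, since otherwise $\sigma/\sqrt n\le1/n$. Define
$$
G=\{x:s(x)>0,\ \sqrt k\|K(x,\cdot)\|\le2s(x)^2\},\qquad G_j=G\cap\{a_j/2<s\le a_j\}.
$$
By (5), $P(s^2\mathbf 1_G)\ge\sigma^2/2$. Consequently,
$$
\sum_ja_j^2P(G_j)\ge\sigma^2/2,\qquad \sum_ja_j^2P(L_j)\le21\sigma^2. \tag{6}
$$
Markov's inequality also gives
$$
P\{y:K(x,y)\ge s(x)^2/2\}\le16/k\qquad(x\in G). \tag{7}
$$

### A.3 Theorem 1: the width term for $\mathcal F_2$

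The kernel satisfies (4). We use only (4) and (5) to prove $R_n(\mathcal F_2,0)\ge c\sigma/\sqrt n$.

*Localization.* Let $\tau$ equal $1$ on $[1/2,1]$, vanish outside $(1/4,2)$, and be linear on the two intervals in between. The map $u\mapsto\tau(|u|/a_j)u$ is $3$-Lipschitz.

Let $\Sigma=\sum_xP(x)\phi_x\phi_x^{\top}$, and let $\Pi_j$ project onto its eigenspaces with eigenvalue at most $8a_j^2/k$. Define
$$\psi_j(x)=a_j^{-1}\,\tau(s(x)/a_j)\,\Pi_j\phi_x .$$
Then $\psi_j$ vanishes outside $L_j$, and
$$
\sum_xP(x)\psi_j(x)\psi_j(x)^{\top}\preceq\frac8kI,\qquad a_j|\psi_j(x)-\psi_j(y)|\le3|\phi_x-\phi_y|. \tag{8}
$$
For $x\in G_j$,
$$
\frac{8a_j^2}{k}|(I-\Pi_j)\phi_x|^2\le\phi_x^{\top}\Sigma\phi_x=\|K(x,\cdot)\|^2\le\frac{4a_j^2s(x)^2}{k}.
$$
Hence $|\Pi_j\phi_x|^2\ge s(x)^2/2$, and $1/8\le|\psi_j(x)|^2\le1$ on $G_j$.

*The priors.* Put $t_j=a_j/(4\sigma\sqrt n)\le1/4$ and $c_1=1/600$. Under prior $b\in\{0,1\}$, draw independent vectors $\gamma_j\sim N(0,(1+bt_j)I)$ and set
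$$
f(x)=c_1\sum_ja_j\big(1-\cos(\gamma_j\cdot\psi_j(x))\big).
$$

*Membership.* We have $0\le f\le4c_1\le1$. At most six indices contribute to $f(x)-f(y)$. By Cauchy–Schwarz and (8),
$$\mathbb E(f(x)-f(y))^2\le648\,c_1^2\,|\phi_x-\phi_y|^2.$$
By (4), the expected sensitivity is at most $2592c_1^2\epsilon^2<0.01\epsilon^2$. So $f\in\mathcal F_2$ with probability at least $0.99$.

*Means.* With $u=|\psi_j(x)|^2$, the expectation of $1-\cos(\gamma_j\cdot\psi_j(x))$ is $1-e^{-(1+bt_j)u/2}$. This is nondecreasing in $b$. On $G_j$ it increases by at least $t_jue^{-u}/2\ge t_j/50$. By (6), the prior means of $Pf$ differ by at least
$$\frac{c_1}{50}\sum_ja_jt_jP(G_j)\ge\frac{c_1\sigma}{400\sqrt n}=:\Delta.$$

*Variances.* The gradient of $Pf$ with respect to $\gamma_j$ is
$$c_1a_j\sum_xP(x)\sin(\gamma_j\cdot\psi_j(x))\,\psi_j(x).$$
Testing against a unit vector and using (8), its squared norm is at most $8c_1^2a_j^2P(L_j)/k$. The Gaussian Poincaré inequality and (6) give
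$$\operatorname{Var}(Pf)\le336\,c_1^2\sigma^2/k\le\Delta^2/1600.$$

*Divergence.* Fix the test points, and let $n_j$ of them lie in $L_j$. The observed losses depend on $\gamma_j$ only through its projection onto a subspace of dimension at most $n_j$. Each dimension contributes $\frac12(t_j-\ln(1+t_j))\le t_j^2/4$ to the divergence. This holds however strongly the observations are correlated. Averaging over the test points,
$$\mathrm{KL}\le\frac n4\sum_jP(L_j)t_j^2\le\frac{21}{64}.$$
Lemma 5 completes the proof. ∎

### A.4 Theorem 1: the width term for $\mathcal F_1$

Let $r$ be the random function defining $K$, and put $\delta(x,y)=\mathbb E|r(x)-r(y)|$. This is a pseudometric with $\sum\mu\,\delta\le2\epsilon$. Define
$$u(x)=\max\big\{t\in[0,1]:P\{y:\delta(x,y)<t\}\le16/k\big\}.$$
The triangle inequality gives $|u(x)-u(y)|\le\delta(x,y)$. Since $|r|\le1$, we also have $\delta(x,y)\ge s(x)^2-K(x,y)$. Thus (7) gives $u\ge s^2/2$ on $G$, and $Pu\ge\sigma^2/4$.

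*Random cells.* Draw $\zeta$ uniformly from $(0,1)$ and let $L=\{\zeta\le u<2\zeta\}$. Then draw a Poisson number, with mean $2\ln k/\zeta$, of independent cuts $\{r>\theta\}$. Each cut uses a fresh copy of $r$ and a uniform $\theta\in[-1,1]$. These cuts divide $L$ into cells. Given $\zeta$, the probability that no cut separates $x$ from $y$ is $k^{-\delta(x,y)/\zeta}$.

*Mass.* A point $x$ belongs to $L$ with probability $u(x)/2$. Given such a $\zeta$, its cell has expected mass at most $16/k+1/k$. Call a cell *small* if its mass is at most $34/k$. By Markov's inequality, the small cells have expected total mass at least $Pu/4\ge\sigma^2/16$.

*Boundary.* Write $\partial A=\sum\mu(x,y)|\mathbf 1_A(x)-\mathbf 1_A(y)|$. Exactly one of $x,y$ belongs to $L$ with probability at most $\frac32\delta(x,y)$. Both belong to $L$ and are separated with probability at most
$$\int_{u(x)/2}^{u(x)}\frac{\delta(x,y)\ln k}{\zeta}\,d\zeta\le\delta(x,y)\ln k.$$
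Each pair contributes to at most two cells, so $\mathbb E\sum_A\partial A\le10\epsilon\ln k$.

*Selection.* Put $\lambda=\sigma^2/(320\epsilon\ln k)$. Some outcome satisfies
$$\sum_{A\text{ small}}\big(P(A)-\lambda\,\partial A\big)\ge\sigma^2/32.$$
The small cells with $P(A)\ge\lambda\,\partial A$ therefore have total mass at least $\sigma^2/32\ge\lambda\epsilon$. Choose some of them with total mass between $\lambda\epsilon-34/k$ and $\lambda\epsilon$.

Their boundaries sum to at most $\epsilon$, so the indicator of any union lies in $\mathcal F_1$. Lemma 6(a) applies with $\Gamma^2\ge\sigma^2/(320\ln k)-34/k$, using only zero–one losses. ∎

### A.5 Theorem 1: the width term for $\mathcal F_\infty$

Put $\kappa=1/(100\log_2k)$ and $p_j=\kappa a_j/1000$. The next lemma will also be used for Theorem 4.

**Lemma 7.** *Suppose that $0\preceq K\preceq\mathbb E\,rr^{\top}$ for a random $r\in\mathcal F_\infty-\mathcal F_\infty$. Let $G_j\subseteq\{a_j/2<s\le a_j\}$ and $\theta_j>0$ satisfy $P(L_j)\le k\theta_j/2$ and*
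$$P\{y\in L_j:K(x,y)\ge s(x)^2/2\}\le\theta_j/2\qquad(x\in G_j).$$
*Then there are disjoint sets $A\subseteq L_j$ of mass at most $\theta_j$, and $1$-Lipschitz functions $0\le b_A\le p_j$ vanishing outside them, such that*
$$\sum_APb_A\ge p_j\big(P(G_j)-P(L_j)/50\big).$$

*Proof.* Call $A\subseteq L_j$ *dense* if $P(A\cap G_j)\ge P(A)/100$. Suppose that $A$ is dense and $P(A)>\theta_j$.

*A function that varies on $A$.* For each $x\in A\cap G_j$, at least half the mass of $A$ consists of points $y$ with $K(x,y)<s(x)^2/2$. These satisfy $|\phi_x-\phi_y|\ge s(x)/2>a_j/4$. Writing the variance as half the mean squared difference of two independent points gives
$$\mathbb E\operatorname{Var}(r\mid A)\ge\frac12\cdot\frac1{100}\cdot\frac12\cdot\frac{a_j^2}{16}.$$
Since $r/2$ is $1$-Lipschitz, some $1$-Lipschitz function $g$ has $\operatorname{Var}(g\mid A)\ge a_j^2/25600$. Shift $g$ so that its median on $A$ is zero.

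*A sparse split.* When $A$ is split into two nonempty parts, mark the points of $A$ within distance $p_j$ of the opposite part. We claim that some split marks at most $\kappa$ times the mass of its lighter part.

Suppose not, and let $T(z)=P(g>z\mid A)$. The split at level $z\ge p_j$ marks only points with $z-p_j<g\le z+p_j$. Hence $T(z-p_j)\ge(1+\kappa)T(z+p_j)$, which is also true if $T(z)=0$. The same holds for $-g$. Thus $P(|g|>2ip_j\mid A)\le(1+\kappa)^{-i}$ for integers $i\ge0$, and
$$
\operatorname{Var}(g\mid A)\le4p_j^2\sum_{i\ge0}\frac{2i+1}{(1+\kappa)^i}\le\frac{32p_j^2}{\kappa^2}<\frac{a_j^2}{25600}.
$$
This contradiction proves the claim.

*Recursion.* Starting from $L_j$, apply such splits until no dense cell has mass above $\theta_j$. A point falls in the lighter part at most $\log_2k$ times, so the total marked mass is at most $P(L_j)/100$. The final cells that are not dense contain at most $P(L_j)/100$ of the mass of $G_j$.

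Let $U$ consist of the unmarked points of $G_j$ in dense final cells. Then $P(U)\ge P(G_j)-P(L_j)/50$.

The function $s$ is $2$-Lipschitz, so the ball of radius $p_j$ around any $x\in U$ lies in $L_j$. Since $x$ was never marked, this ball lies in its final cell. For each final cell $A$ meeting $U$, take
$$b_A=\big(p_j-\operatorname{dist}(\cdot,A\cap U)\big)_+ .$$
These functions have the stated properties. ∎

By (7), Lemma 7 applies with $\theta_j=32/k$. By (6), some residue class of $j$ modulo $3$ satisfies
$$\sum_j a_j^2\big(P(G_j)-P(L_j)/50\big)\ge\sigma^2/40.$$
Keep only the cells from these levels. Their bumps are nonnegative and have disjoint supports, so every subset sum is a pointwise maximum and lies in $\mathcal F_\infty$.

Let $j(A)$ be the level of $A$. By Cauchy–Schwarz and (6),
$$
\frac{\kappa\sigma^2}{40000}\le\sum_Aa_{j(A)}Pb_A\le\Gamma\Big(\sum_Aa_{j(A)}^2P(A)\Big)^{1/2}\le\sqrt{21}\,\sigma\Gamma .
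$$
So $\Gamma\ge c\sigma/\ln n$, and Lemma 6(a) applies. ∎

### A.6 Theorem 1: the generator term

Assume $V>0$, and take $f$ with variance $V^2$. Compare $P$ with
$$P_0=\big(1+t(f-Pf)\big)P,\qquad t=\min\{1,\rho/(2V)\}.$$
Then $\mathrm{KL}(P_0\|P)\le t^2V^2\le\rho^2/4$, so the divergence for $n$ samples is at most $1/4$. The true errors differ by $tV^2\ge V\rho/2-\rho^2/16$.

Lemma 5 gives $R_n(\mathcal F,\rho)+1/n\ge cV\rho$. Since $R_n(\mathcal F,\rho)\ge R_n(\mathcal F,0)$, Theorem 1 follows. ∎

### A.7 Theorem 2 and Corollary 3

*Proof of Theorem 2.* We have $\sum_x(\sqrt{P_0(x)}-\sqrt{P(x)})^2\le \mathrm{KL}(P_0\|P)\le\rho^2$. Expanding $P_0$ around $P$ and using Cauchy–Schwarz gives, for every $\varphi$ and every $|r|\le1$,
$$
|P_0\varphi-P\varphi|\le2\rho\|\varphi\|+\rho^2\|\varphi\|_\infty,\qquad P_0r^2\le2\|r\|^2+2\rho^2. \tag{9}
$$

Consider a step with resolution $1\le k\le n/64$, so that $\rho\sqrt k\le1/8$. Let $r=f-f_{t-1}\in\mathcal F-\mathcal F$. Since $|Br|\le\sqrt k\|r\|$ pointwise, (1) and (9) give
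$$
P_0(r\,Br)\ge\|r\|^2-w_k^2-\tfrac14\|r\|^2-\tfrac18\rho\|r\|\ge\tfrac12\|r\|^2-w_k^2-\rho^2 .
$$
Projection onto $\mathcal F$ does not increase the distance to $f$. So, given the past,
$$\mathbb E\|f-f_t\|^2\le\|r\|^2-\frac{P_0(r\,Br)}{2k}+\frac{P_0r^2}{16k}.$$
With $e_t=\mathbb E\|f-f_t\|^2$, this yields
$$
e_t\le\Big(1-\frac1{8k_t}\Big)e_{t-1}+\frac{4w_{k_t}^2+5\rho^2}{8k_t}. \tag{10}
$$

For the first schedule, put $H=(32\beta)^{2\beta}(1+8n^{2\beta}\bar w_n^2)$. We show by induction that $e_t\le5\rho^2+Ht^{-2\beta}$. This holds for $t\le32\beta$ because $e_t\le1$. For larger $t$, we have $8w_{k_t}^2\le Ht^{-2\beta}$, so (10) gives
$$
e_t-5\rho^2\le\Big(1-\frac{4\beta}t\Big)\frac{H}{(t-1)^{2\beta}}+\frac{2\beta}t\,\frac{H}{t^{2\beta}}\le\frac H{t^{2\beta}} .
$$
The last step uses $(1-1/t)^{2\beta}\ge1-2\beta/t$. Hence $e_m\le C_\beta(\bar w_n^2+1/n)$.

For the constant schedule $k=n/(64\ln n)\ge1$, (10) gives $e_m\le1/n+4w_k^2+5\rho^2$. If $k<1$, then $n$ is bounded and the claim is trivial.

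Finally, condition on $f_m$. The bias of $\hat F$ is $Pf_m-P_0f_m$. By (9) applied to $f_m-Pf_m$, its absolute value is at most $2V\rho+\rho^2$. The variance is at most $4(\|f-f_m\|^2+\rho^2)/n$. Taking expectations proves both bounds. ∎

*Proof of Corollary 3.* In case 1, choose $\beta$ with $2^\beta\ge A$. Then $\bar w_n\le Aw_n\le A^{1+\log_2C_0}w_{C_0n}$.

In case 2, put $z_j=\log_2(w_{2^j}+2^{-j/2})+\beta j$. Its increments are at most $\beta$, while $z_0\le1$ and $z_J\ge(\beta-\frac12)J$. So $z_j$ equals its running maximum for all but at most $J/(2\beta)+1$ indices $j\le J$. At such an index, with $2^j=C_0n$,
$$\bar w_n\le(2C_0)^\beta\big(w_{C_0n}+n^{-1/2}\big).$$
The shift of index by $\log_2C_0$ adds a bounded number of exceptions. Theorems 1 and 2 now give (3). ∎

### A.8 Theorem 4

*Upper bound.* We use the following theorem from [12]. For every $k$-dimensional subspace of an $L_2$ space, there is a weighted least-squares approximation from at most $Ck$ random points, chosen independently of the function, whose expected squared error is at most $C$ times the best squared error from that subspace.

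Apply this to $f/q$ and $U/q$ in $L_2(qP)$, with $q$ and $U$ nearly optimal for $d_{\lfloor cn\rfloor}$. At most $n/2$ labels give an approximation $\hat u\in U$. Draw the remaining points from $qP$, and output $P\hat u$ plus their average of $(f-\hat u)/q$. The mean squared error is at most $2\,\mathbb E\|f-\hat u\|_{(q)}^2/n$.

*A kernel for the lower bound.* Let $k=C_0n$ and assume $d:=d_{2k}>0$. Let $\mathcal K$ be the set of kernels with $0\preceq K\preceq\mathbb E\,rr^{\top}$ for some random $r\in\mathcal F-\mathcal F$. This set is compact and convex. For a density $q$, let $M_q(K)$ be the matrix with entries
$$K(x,y)\sqrt{\frac{P(x)P(y)}{q(x)q(y)}}.$$
We claim that, for each $q$, some $K\in\mathcal K$ satisfies
$$
\operatorname{tr}M_q(K)-k\|M_q(K)\|_{\rm op}\ge d^2/2. \tag{11}
$$

Work in the inner product of $\|\cdot\|_{(q)}$. If $0\preceq T\preceq I$ and $\operatorname{tr}T\le k$, then $T$ has at most $2k$ eigenvalues above $1/2$. Hence $\max_{f\in\mathcal F}\langle f,(I-T)f\rangle_{(q)}\ge d^2/2$.

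By the minimax theorem, some random $f\in\mathcal F\subseteq\mathcal F-\mathcal F$ has a second-moment operator whose decreasing eigenvalues $\xi_i$ satisfy $\sum_{i>k}\xi_i\ge d^2/2$. Replacing each $\xi_i$ by $\min\{\xi_i,\xi_k\}$ proves (11).

Fix $\eta>0$. To each $K\in\mathcal K$ associate the density $q=(s+\eta)/(\bar s+\eta)$, where $\bar s=Ps$, and then the set of kernels satisfying (11) for this $q$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point. There, $\operatorname{tr}M_q(K)\le(\bar s+\eta)\bar s$, so (11) gives
$$(\bar s+\eta)\bar s\ge\frac{d^2}2,\qquad \sum_xP(x)\frac{(e\cdot\phi_x)^2}{s(x)+\eta}\le\frac{\bar s}k\quad(|e|=1).$$
Take the $\phi_x$ to be the columns of $K^{1/2}$, and let $\eta\to0$ along a convergent subsequence. We obtain $K\in\mathcal K$ with
$$
\bar s\ge\frac d{\sqrt2},\qquad\sum_{x:\,s(x)>0}P(x)\frac{(e\cdot\phi_x)^2}{s(x)}\le\frac{\bar s}k\quad(|e|=1). \tag{12}
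$$

*The case $p=2$.* Under prior $b\in\{0,1\}$, draw $\gamma\sim N(0,(1+b/\sqrt n)I)$ and let
$$f(x)=\tfrac1{30}\min\{1,|\gamma\cdot\phi_x|\}.$$
By (4), the expected sensitivity is at most $8\epsilon^2/900$. So $f\in\mathcal F_2$ with probability at least $0.99$.

For a standard normal $Z$, $s\le1$ and $1\le\lambda\le\sqrt2$, the derivative of $\mathbb E\min\{1,\lambda s|Z|\}$ in $\lambda$ is at least $cs$. The prior means therefore differ by at least $c\bar s/\sqrt n$.

By (12) and Cauchy–Schwarz, $\sum_xP(x)|e\cdot\phi_x|\le\bar s/\sqrt k$. So $Pf$ is $(\bar s/\sqrt k)$-Lipschitz in $\gamma$, and its variance is at most $2\bar s^2/k$.

Now reveal $\gamma\cdot\phi_x$ at each query $x$. Given the past, this discloses at most one fresh Gaussian coordinate, namely the one along the part of $\phi_x$ orthogonal to earlier queries. By the chain rule, the divergence is at most $n\cdot\frac1{4n}=\frac14$. Lemma 5 applies.

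*The case $p=\infty$.* Take $G_j=\{a_j/2<s\le a_j\}$ and $\theta_j=64\bar s/(ka_j)$. Markov's inequality gives $P(L_j)\le4\bar s/a_j\le k\theta_j/2$.

Fix $x\in G_j$ and put $e=\phi_x/s(x)$. Every $y\in L_j$ with $K(x,y)\ge s(x)^2/2$ has $(e\cdot\phi_y)^2/s(y)\ge a_j/32$. By (12), these points have mass at most $\theta_j/2$. So Lemma 7 applies.

Here $\sum a_jP(G_j)\ge\bar s$ and $\sum a_jP(L_j)\le7\bar s$. Some residue class modulo $3$ therefore provides disjoint bumps of total integral $M\ge\kappa\bar s/4000$. Each has integral at most $p_j\theta_j\le256M/k$. Lemma 6(b) gives $R_n^{\rm act}(\mathcal F_\infty)\ge cd/(\sqrt n\ln n)$. ∎
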